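# A Short Convergence Proof for a Multi-Step Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarullin's multi-step bundle method minimizes a convex function which has a Lipschitz continuous gradient and attains its minimum. Under his step rule and a bounded level set assumption, the iteration points are bounded and the error in the objective function is $O(1/k)$. A short proof of this theorem is given, with an explicit constant. The rate comes from one telescoping sum, and no theorem on convex sets or numerical sequences is needed. A separate argument shows that the level set assumption can be omitted.

**Keywords:** bundle method, epigraph, multi-step methods, telescoping sum, convergence rate

## 1 Introduction

Bundle methods build each iteration point from information collected at earlier steps (e.g. [6]). In the variant of Yarullin [8], the stored points are lifted above the graph of a smooth convex function and moved, inside its epigraph, towards the vertex of a quadratic model. The main theorem of [8] gives the rate $O(1/k)$ under a particular step rule when a level set is bounded. Its proof bounds the step from below by means of a dyadic comparison point and a theorem on interior points of convex sets. Convergence is then derived from a lemma on almost monotone sequences, and the rate from a lemma on the recurrence $a_{k+1}\le a_k-a_k^2/A+A/k^2$. All three auxiliary results are quoted from [7]. No other proof for this method is known to the present author.

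The proof below uses none of these results and no lemma of [8]. The step bound is read off from the equation that defines the step. After that, $k^2$ times the error is shown to grow by at most a constant per iteration, which gives convergence and its rate at once. Both devices have precedents. The first is the usual argument for Armijo-type rules [1], and its nonmonotone form appears in Grapiglia and Sachs [4]. For the second, the closest work is that of Doikov and Nesterov [3], who use weights $k^{p+1}$ for methods of order $p$ with errors $c/k^{p+1}$; the present situation corresponds to $p=1$. The contribution here is the resulting direct proof of the theorem of [8] (Lemma 1 and Theorem 1) and, as a supplement, the removal of its level set assumption (Lemma 2 and Theorem 2).

## 2 Problem Setting

Consider the problem
$$\min\{f(x):x\in\mathbb R^n\},$$
where $f$ is convex and differentiable, and $\|f'(x)-f'(y)\|\le L\|x-y\|$ for all $x,y$ with some $L>0$. As in [8], the minimum $f^*$ is assumed to be attained. Fix a minimizer $x^*$, and write $\operatorname{epi}(f)=\{(x,\delta):\delta\ge f(x)\}$ and $K=\{0,1,\dots\}$.

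Besides the Cauchy–Schwarz inequality, the proof of Theorem 1 needs only the gradient inequality for convex functions:
$$f(y)-f(x)\le\langle f'(y),y-x\rangle,\qquad x,y\in\mathbb R^n. \tag{1}$$

## 3 The Bundle Method

The method of [8], together with the step rule assumed in its convergence theorem, is as follows.

**0.** Take $l>0$, $\gamma>0$, an integer $r\ge1$ and a point $x_0$. Put $B_0=\{x_0\}$, $\eta_0=l$ and $\eta_k=l/k^2$ for $k\ge1$. Perform Steps 1–4 for $k=0,1,\dots$.

**1.** Let $x_k$ minimize $f$ over $B_k$, and put $g_k=f'(x_k)$. Let $z_k$ be the minimizer and $\varphi_k$ the minimum of the model
$$q_k(x)=f(x_k)+\langle g_k,x-x_k\rangle+\frac\gamma2\|x-x_k\|^2 .$$
Completing the square gives
$$z_k=x_k-\frac{g_k}{\gamma},\qquad \varphi_k=f(x_k)-\frac{\|g_k\|^2}{2\gamma}. \tag{2}$$

**2.** For every $b\in B_k$ take $\alpha_k(b)\in(0,1]$ with
$$(u_k(b),\mu_k(b)):=(1-\alpha_k(b))\,(b,f(b)+\eta_k)+\alpha_k(b)\,(z_k,\varphi_k)\in\operatorname{epi}(f). \tag{3}$$
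For $b=x_k$ the choice is restricted: $\alpha_k(x_k)=1$ if $(z_k,\varphi_k)\in\operatorname{epi}(f)$, and otherwise $\alpha_k(x_k)$ solves the equation
$$f(u_k(x_k))=\mu_k(x_k). \tag{4}$$

**3.** Let $w_k$ minimize $f$ over the points $u_k(b)$, $b\in B_k$.

**4.** If $B_k$ has fewer than $r$ elements, put $B_{k+1}=B_k\cup\{w_k\}$. Otherwise put $B_{k+1}=(B_k\setminus\{v_k\})\cup\{w_k\}$, where $v_k$ maximizes $f$ over $B_k$.

*Remark 1.* Step 2 can always be carried out. Since $\eta_k>0$ and $f$ is continuous, every small $\alpha_k(b)>0$ satisfies (3). When $(z_k,\varphi_k)\notin\operatorname{epi}(f)$, equation (4) has a root in $(0,1)$ by the intermediate value theorem. Ties in Steps 1, 3 and 4 may be broken arbitrarily. The last union in Step 4 is misprinted as an intersection in [8, (9)]; the proofs there also use $w_k\in B_{k+1}$.

From now on $\{x_k\}$ is any sequence produced by this method under the assumptions of Section 2, and
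$$\eta=\sum_{k\in K}\eta_k<\infty,\qquad \tau=\min\Big\{\frac1\gamma,\frac1{2L}\Big\}.$$

**Lemma 1.** *For every $k\in K$,*
$$f(x_{k+1})\le f(x_k)+\eta_k-\frac\tau2\|g_k\|^2. \tag{5}$$

*Proof.* Write $\alpha=\alpha_k(x_k)$, $t=\alpha/\gamma$ and $u=u_k(x_k)=x_k-tg_k$. Since $w_k\in B_{k+1}$, we have $f(x_{k+1})\le f(w_k)\le f(u)$, and by (2), (3),
$$f(u)-f(x_k)\le(1-\alpha)\eta_k-\frac t2\|g_k\|^2. \tag{6}$$
So it suffices to show that $t\ge\tau$. If $\alpha=1$, then $t=1/\gamma$. If $\alpha<1$, then (6) is an equality by (4), and (1) with the Lipschitz condition gives
$$-\frac t2\|g_k\|^2<f(u)-f(x_k)\le-t\langle f'(u),g_k\rangle\le-t\|g_k\|^2+Lt^2\|g_k\|^2 .$$
Hence $Lt>1/2$. The lemma is proved.

**Theorem 1** (Theorem 1 of [8], with an explicit constant). *Let the set $M_\eta(x_0)=\{x:f(x)\le f(x_0)+\eta\}$ be bounded, and let $d$ be its diameter. Then $\{x_k\}$ is bounded, $f(x_k)\to f^*$, and*
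$$f(x_k)-f^*\le\frac{c_0}{k}\quad\text{for all }k\ge1,\qquad\text{where } c_0=4l+\frac{2d^2}{\tau}. \tag{7}$$

*Proof.* Summing (5) shows that every $x_k$ lies in $M_\eta(x_0)$, and so does $x^*$. Thus $\{x_k\}$ is bounded and $\|x_k-x^*\|\le d$.

Put $a_k=f(x_k)-f^*$ and $s_k=(k+1)\|g_k\|$. By (1), $0\le a_k\le d\|g_k\|$. Multiplying (5) by $(k+1)^2$ and using $(k+1)^2\eta_k\le4l$, we obtain for all $k\in K$
$$(k+1)^2a_{k+1}-k^2a_k\;\le\;4l+(2k+1)a_k-\frac\tau2s_k^2\;\le\;4l+2ds_k-\frac\tau2s_k^2\;\le\;c_0 ,$$
because the maximum of $2ds-\tau s^2/2$ over $s$ is $2d^2/\tau$. Summation over $k=0,\dots,m-1$ gives $m^2a_m\le mc_0$. This is (7), and it implies $f(x_k)\to f^*$. The theorem is proved.

*Remark 2.* The proof of the theorem of [8] is now complete, and the rest of the paper is a supplement. The level set served only to bound $\|x_k-x^*\|$. The next lemma supplies such a bound in all cases. It combines two known ideas: the quasi-Fejér estimate for gradient methods [2], and the tracking of a maximum over stored points, as in [5].

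**Lemma 2.** *Whether or not $M_\eta(x_0)$ is bounded, for every $k\in K$,*
$$\|x_k-x^*\|^2\le d_0^2:=\|x_0-x^*\|^2+\frac2\gamma\big(f(x_0)-f^*+\eta\big).$$

*Proof.* The function $H(x,\delta)=\delta-f^*+\frac\gamma2\|x-x^*\|^2$ is convex and increases in $\delta$. Put $V_k=\max_{b\in B_k}H(b,f(b))$. Since $q_k(x)=\varphi_k+\frac\gamma2\|x-z_k\|^2$, inequality (1) and the inclusion $x_k\in B_k$ give
$$H(z_k,\varphi_k)=q_k(x^*)-f^*\le\frac\gamma2\|x_k-x^*\|^2\le V_k .$$
Also $H(b,f(b)+\eta_k)\le V_k+\eta_k$ for $b\in B_k$. So $H\le V_k+\eta_k$ at both ends of each segment in (3), and therefore
$$H\big(u_k(b),f(u_k(b))\big)\le H\big(u_k(b),\mu_k(b)\big)\le V_k+\eta_k,\qquad b\in B_k .$$
As $B_{k+1}\subset B_k\cup\{w_k\}$, it follows that $V_{k+1}\le V_k+\eta_k$. Hence $\frac\gamma2\|x_k-x^*\|^2\le V_k\le V_0+\eta=\frac\gamma2d_0^2$. The lemma is proved.

**Theorem 2.** *Under the assumptions of Section 2 alone, $\{x_k\}$ is bounded, $f(x_k)\to f^*$, and (7) holds with $d_0$ in place of $d$.*

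*Proof.* Lemma 2 gives $\|x_k-x^*\|\le d_0$. The second paragraph of the proof of Theorem 1 now applies with $d=d_0$. The theorem is proved.

*Remark 3.* Theorem 2 covers, for instance, least squares problems whose matrix has a nontrivial kernel. All nonempty level sets of such problems are unbounded, so Theorem 1 does not apply to them.
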